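\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\Ent}{\textnormal{Ent}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\Mrow}{M_{\textnormal{row}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Variational Estimators of the Degree-corrected Latent Block Model Need Diverging Degrees on Both Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational estimator of the degree-corrected latent block model is consistent when the row and column degrees of a bipartite network both diverge. The rows alone can be clustered in much sparser networks, so one may hope to drop the condition on the columns. We show that this is impossible. In an $m\times n$ network of density $r$, the estimator recovers the row labels under every block model if and only if $mnr/(m+n)\to\infty$, although $r\sqrt{mn}\to\infty$ suffices for other estimators when $n\ge m$. Without bounds on the parameters, the failure occurs on open sets of models with arbitrarily large constant column degrees, persists however many columns are observed, and extends to exact maximum likelihood. The misclassification rate can be arbitrarily close to one. All our examples are classical latent block models on which the estimator without degree correction is consistent.
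\end{abstract}

{\it Keywords:} biclustering, degree correction, incidental parameters, label consistency, variational inference

\section{Introduction}

The latent block model (LBM) of \citet{GN03} describes a data matrix through hidden labels on its rows and columns. It is usually fitted by maximizing a variational approximation to the likelihood \citep{GN08}. Following \citet{KN11}, \citet{ZHZ} gave each row and column its own degree parameter. For this degree-corrected latent block model (DC-LBM) they showed that the observed degrees maximize the variational criterion over the degree parameters. They also proved label consistency for an $m\times n$ network of density $r$ under the condition
\begin{equation}\label{density}
\frac{mnr}{m+n}\to\infty ,
\end{equation}
which says that the row degrees $nr$ and the column degrees $mr$ both diverge. In their simulations, degree correction costs almost nothing when the data come from the classical LBM.

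Many bipartite networks are far from square. In a collection of short messages, a word may occur thousands of times while a message contains only a few words. The columns of such a network cannot be clustered consistently, but the rows can. For $n\gg m$ the relevant density is $1/\sqrt{mn}$, which is far below the $1/m$ in \eqref{density} \citep{FP16,NST22,BT23}. Recently \citet{Qing26} reached this scale, up to logarithmic factors, with a spectral method for degree-corrected models of full row rank. Likelihood-based methods attain optimal error exponents in nearly square bipartite networks \citep{ZA20}, as does variational EM in one-mode networks \citep{LWY26}. One might therefore expect that, for row clustering, the requirement $mr\to\infty$ is an artifact of the proof.

In this paper, we show that the requirement is necessary and that degree correction is the cause. We give two constructions, both within the classical LBM. The first shows that the unrestricted variational estimator fails on an open set of models, for any $K\ge3$ row clusters and arbitrarily large constant column degrees. Its membership probabilities are nearly the same for almost all rows. The exact posterior distribution at the maximum likelihood estimate fails in the same way. The second construction treats the estimator with compact parameter domains analyzed by \citet{ZHZ}, for every choice of domains and at all densities between $1/\sqrt{mn}$ and $1/m$. It implies that \eqref{density} is necessary and sufficient for that estimator to be row consistent. In both constructions the variational estimator without degree correction is row consistent.

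The mechanism is an incidental parameter problem in the sense of \citet{NS48}. Once the column degree parameters are maximized out, the model treats the label of a column as independent of its degree. The resulting bias in the block parameters can make several row clusters indistinguishable. Our proofs show that separating these clusters raises the log-likelihood by less than the entropy cost of the extra labels.

In terms of related results, \citet{ZYM14} pointed out that a degree-corrected model cannot use the degree of a node to classify it. \citet{Yan14} showed that degree parameters distort likelihood ratio tests in sparse graphs. \citet{Chen22} studied an analogous false independence assumption in empirical Bayes problems. \citet{GJM19} found a failure of variational inference in topic models, which is due to the mean-field approximation. To our knowledge, it was not known that degree correction on one side of a network can destroy label consistency on the other side, where the degrees are arbitrarily large.

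Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} discusses their scope. The proofs are in the appendix.

\section{Model}\label{sec:model}

Let $A$ be an $m\times n$ matrix of edge counts, with row degrees $D_i=\sum_jA_{ij}$, column degrees $d_j=\sum_iA_{ij}$ and total $N=\sum_iD_i$. In the DC-LBM, row labels $z_i\in\{1,\dots,K\}$ and column labels $w_j\in\{1,\dots,L\}$ are drawn independently from $\pi$ and $\rho$. Given the labels, the $A_{ij}$ are independent Poisson variables with means $\theta_i\lambda_j\mu_{z_iw_j}$. We write $\Phi=(\pi,\rho,\theta,\lambda,\mu)$. This is the fitted model, and it always uses the correct $K$ and $L$.

The data come from the classical LBM. The true column labels $w_j^*$ are i.i.d.\ from $\rho^*$, and
\[
A_{ij}\mid z^*,w^*\ \sim\ \textnormal{Poisson}(rB_{z_i^*w_j^*})\quad\text{independently},
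\]
where $r=r_{mn}$ and $m,n\to\infty$. We treat $z^*$ as deterministic, so the columns of $A$ are i.i.d. Random row labels are covered by conditioning on them. Let $m_k$ be the size of row cluster $k$. We call the model \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\pi^*$, $\rho^*$ and $B$ are fixed and have positive entries, and $m_k/m\to\pi_k^*$.
\item[(A2)] No two rows of $B$ are proportional, and neither are two columns.
\end{itemize}
These conditions imply the assumptions of \citet{ZHZ} other than \eqref{density}. Their canonical block parameters converge to
\[
\mu^*_{kl}=\frac{B_{kl}\,(\pi^{*T}B\rho^*)}{(B\rho^*)_k\,(B^T\pi^*)_l}.
\]
A weighted average of the entries of $\mu^*$ equals one.

\section{Variational estimators}\label{sec:est}

\subsection{General framework}

For a distribution $q$ of $(z,w)$, let
\[
J(q,\Phi)=E_q\log\frac{P(z,w,A;\Phi)}{q(z,w)}.
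\]
We consider three estimators. Each maximizes $J$ over $\Phi$ and over product distributions $q$.
\begin{itemize}
\item The \emph{unrestricted} estimator places no constraint on $\Phi$. It is the target of the variational EM algorithm of \citet{ZHZ}.
\item The \emph{restricted} estimator is the one in their consistency theorem. It sets $\theta_i\lambda_j=D_id_j/N$ and confines the entries of $\mu$, $\pi$ and $\rho$ to fixed intervals $[\mu_{\min},\mu_{\max}]$, $[\pi_{\min},\pi_{\max}]$ and $[\rho_{\min},\rho_{\max}]$ in $(0,\infty)$. We assume $\mu_{\min}<1<\mu_{\max}$, since otherwise no nonconstant $\mu^*$ is feasible. The domains of $\pi$ and $\rho$ are assumed nonempty, so they contain the uniform vectors.
\item The \emph{uncorrected} estimator sets $\theta_i\lambda_j=r$ and uses domains of the same form that contain $B$, $\pi^*$ and $\rho^*$. It serves as a benchmark.
\end{itemize}
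Let $q_i=(q_{i1},\dots,q_{iK})$ be the law of $z_i$ under $q$. As in \citet{ZHZ}, the misclassification rate is
\[
\Mrow(q)=\min_{s}\Big(1-\frac1m\sum_{i=1}^m q_{i,s(z_i^*)}\Big),
\]
where $s$ ranges over permutations of the labels. An estimator is \emph{row consistent} if $\Mrow(\hat q)\to0$ in probability.

Put $\mathcal K(q,\pi)=m^{-1}\sum_i\KL(q_i\|\pi)$. The chain rule for relative entropy gives, for every $q$,
\begin{equation}\label{basic}
J(q,\Phi)\le E_{z\sim q}\log P(A\mid z;\Phi)-m\,\mathcal K(q,\pi).
\end{equation}
Equality holds if the $z_i$ are independent under $q$ and $q(w\mid z)=P(w\mid z,A;\Phi)$.

\subsection{Eliminating the degree parameters}

For a nonnegative $m\times L$ matrix $u$, define
\[
s_l(u)=\frac1N\sum_{i}D_iu_{il},\qquad
\ell(u,\rho)=\sum_{j}\log\sum_{l}\rho_l\prod_{i}\big(u_{il}e^{1-s_l(u)}\big)^{A_{ij}}.
\]
Let $\ell^*$ be the maximum of $\ell(u,\rho)$ over all $\rho$ and all $u$ with $s_1(u)=\dots=s_L(u)=1$. Let $\mu_z$ be the matrix with entries $\mu_{z_il}$.

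\begin{proposition}\label{prop:profile}
There is a function $\Xi(A)$ of the data alone with the following properties.
\begin{itemize}
\item[(a)] If $\theta_i\lambda_j=D_id_j/N$, then $\log P(A\mid z;\Phi)=\Xi(A)+\ell(\mu_z,\rho)$.
\item[(b)] For all $z$ and $\Phi$, $\log P(A\mid z;\Phi)\le\Xi(A)+\ell^*$.
\end{itemize}
\end{proposition}

When all $s_l$ equal one, $\ell$ is, up to a constant, the log-likelihood of a multinomial mixture for the columns given their degrees. Its weights $\rho$ are the same at every degree. The true weights at degree $d$ are proportional to $\rho_l^*e^{-\beta_l}\beta_l^d$, where $\beta_l$ is the expected degree in column cluster $l$. So this mixture is misspecified unless the $\beta_l$ are equal, even though the DC-LBM contains the true model.

\section{Asymptotic properties}\label{sec:theory}

\citet{ZHZ} proved that the restricted estimator is row consistent under \eqref{density}, provided that the true parameters lie in its domains. To measure what lies beyond \eqref{density}, put
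\[
\kappa=mnr^2 .
\]
When $mr$ is bounded, $\kappa$ is the order of the number of columns that a row shares with other rows. Its role as a threshold is known in the models studied by \citet{FP16}, \citet{NST22} and \citet{BT23}. Our examples have $K>L$ and fall outside their assumptions, so we record the version that we need.

\begin{proposition}\label{prop:bench}
\textnormal{(a)} If $mr=O(1)$ and $\kappa\to\infty$, the uncorrected estimator is row consistent under every admissible model.

\textnormal{(b)} Suppose that $\min(nr,\kappa)=O(1)$. Let $K=L=2$ and $B_{kl}=1+(-1)^{k+l}\epsilon$, with i.i.d.\ uniform row and column labels. If $\epsilon>0$ is small enough, no estimator is row consistent.
\end{proposition}

Our first theorem applies to any $(\hat q,\hat\Phi)$, with $\hat q$ not necessarily a product, such that
\begin{equation}\label{near}
J(\hat q,\hat\Phi)\ge\sup_{z,\Phi}\log P(z,A;\Phi)-o(m).
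\end{equation}
The supremum is the largest value of $J$ when the row labels are required to be hard. Hence \eqref{near} holds for the unrestricted estimator and for its version with hard row labels. It also holds when $\hat\Phi$ maximizes the exact likelihood $P(A;\Phi)$ and $\hat q$ is the exact posterior distribution.

\begin{theorem}\label{thm:open}
Let $K\ge3$, $L=2$, $d_0>0$ and $\eta>0$. There is a nonempty open set of admissible parameters $(\pi^*,\rho^*,B)$, all with $\sum_k\pi_k^*B_{kl}>d_0$ for $l=1,2$, on which the following holds. If $mr\to1$ and $n/m\to\infty$, then every estimator satisfying \eqref{near} has
\[
\limsup E\Big[\frac1m\sum_{i=1}^m\|\hat q_i-\hat\pi\|_1\Big]\le\eta,
\qquad
\liminf E\,\Mrow(\hat q)\ge1-\frac1{K-1}-\eta .
\]
\end{theorem}

Here every column has expected degree above $d_0$, and the row degrees may grow as fast as we please. Since $\kappa\sim n/m$, the uncorrected estimator is row consistent on the same data. In the construction, $K-1$ row clusters are linked to one column cluster at different small positive rates. The bias pushes all these rates to zero, where the clusters coincide.

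A lower bound on $\mu$ blocks this mechanism, so the restricted estimator calls for a different example. Let $L=3$ and $K=3K_0$ with $K_0\ge2$, and let $\pi^*$ and $\rho^*$ be uniform. Index the row clusters by pairs $(a,v)$, where $a\in\{1,2,3\}$ and $v$ takes $K_0$ equally spaced values from $-1$ to $1$. Set
\begin{equation}\label{example}
B_{(a,v),\cdot}=(1+ha,\ 1+\epsilon v,\ 1-\epsilon v).
\end{equation}
This model is admissible for $h>0$ and $0<\epsilon<1$. Write $z_i^*=(a_i,v_i)$, call $\{i:a_i=a\}$ \emph{group} $a$, and let $\bar v_a$ be the average of $v_i$ over it.

\begin{theorem}\label{thm:box}
Fix the domains of $\mu$ and $\rho$. There are positive constants $h,\epsilon,c_0,C$, depending only on these domains, such that the following holds for every $K_0\ge2$ and every domain of $\pi$. The model \eqref{example} has $\mu_{\min}<\mu^*_{kl}<\mu_{\max}$. If
\[
mr\le c_0,\qquad\kappa\to\infty,\qquad\kappa\max_a\bar v_a^2\to0,
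\]
then the restricted estimator satisfies
\[
\liminf E\,\Mrow(\hat q)>0\qquad\text{and}\qquad\liminf E\,\Mrow(\hat q)\ge1-\frac{C}{\log K}.
\]
\end{theorem}

The condition on $\bar v_a$ holds for balanced labels, whatever the size of $n$. For i.i.d.\ row labels it holds in probability if $nr^2\to0$. In this example the estimator spends all three column clusters on compensating for the misspecification, and none is left to represent $v$.

Combining these results gives the exact range of validity of the consistency theorem.

\begin{corollary}\label{cor:iff}
Fix $\mu_{\min}<1<\mu_{\max}$, and fix domains of $\pi$ and $\rho$ for each $K$ and each $L$. For any sequence $(m,n,r)$ with $m,n\to\infty$, the following are equivalent.
\begin{itemize}
\item[(i)] The restricted estimator is row consistent under every admissible model with $\mu_{\min}<\mu_{kl}^*<\mu_{\max}$ and with $\pi^*,\rho^*$ in their domains.
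\item[(ii)] $mnr/(m+n)\to\infty$.
\end{itemize}
\end{corollary}

For $n\gg m$, degree correction therefore raises the density needed for row consistency by a factor of $\sqrt{n/m}$.

\section{Conclusion}\label{sec:concl}

The density condition of \citet{ZHZ} cannot be weakened for their estimator, even if only the row labels are wanted. The obstacle is the estimation of one degree parameter per column. Removing these parameters restores row consistency in our examples, while Theorem~\ref{thm:open} shows that exact inference does not.

These are worst-case results, and the merged clusters have distinct but similar profiles. The open sets in Theorem~\ref{thm:open} concern unrestricted parameters, whereas Theorem~\ref{thm:box} relies on a symmetry. We have studied global maximizers, Poisson edges and the loss $\Mrow$, which is the error of labels drawn from $\hat q$. Local maxima and other ways of rounding $\hat q$ are not covered. A natural question is whether letting $\rho$ depend on the column degree restores consistency while keeping the robustness of degree correction.

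\appendix
\section{Proofs}

We write $c=mr$, and $\Ent$ for the binary entropy. The positive constants $C$ and $\gamma$ may change from line to line. ``With high probability'' means with probability tending to one. Other notation is local to each subsection.

We use the following property of Poisson variables repeatedly. Partition the rows into sets, and condition on the label of a column and on its number of edges to each set. Then the endpoints of these edges are independent, with probabilities proportional to $B_{z_i^*w_j^*}$ within each set.

\subsection{Proof of Proposition \ref{prop:profile}}

Let $\Xi(A)=-N+\sum_{ij}\{A_{ij}\log(D_id_j/N)-\log A_{ij}!\}$. Part (a) follows by summing over each $w_j$, since $\sum_i\theta_i\lambda_j\mu_{z_il}=d_js_l(\mu_z)$.

For (b), write $\theta_i\lambda_j\mu_{z_il}=\beta_{jl}p_{il}$ with $\sum_ip_{il}=1$. Given $w_j=l$, column $j$ has likelihood $e^{-\beta_{jl}}\beta_{jl}^{d_j}\prod_ip_{il}^{A_{ij}}/A_{ij}!$. This can only increase if we replace $\beta_{jl}$ by $d_j$ and move the mass of $p_{\cdot l}$ off the rows with $D_i=0$. Now take $u_{il}=Np_{il}/D_i$. \qed

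\subsection{A comparison inequality}

We work in one of two settings, with $\kappa_i\ge1$ in both.
\begin{itemize}
\item[(I)] $K\le C$ and $rm_kB_{kl}\le C$. Put $W_j=C^{1+d_j}$ and $\kappa_i=n/m_{z_i^*}$.
\item[(II)] $c\le C$ and $B_{kl}\le C$. Put $W_j=C^{d_j}1(d_j\ge2)$ and $\kappa_i=\kappa$.
\end{itemize}
The next lemma combines symmetrization with an offset \citep{LRS15} and a Gaussian form of vector contraction \citep[see][]{Mau16}.

\begin{lemma}\label{lem:noise}
Let $\mathcal T$ be a deterministic set of pairs $(\vartheta,\delta)$ with $\delta=(\delta_1,\dots,\delta_m)$, where $\vartheta$ and each $\delta_i$ have dimension and norm at most $C$. Suppose that $g_j=g(A_{\cdot j};\vartheta,\delta)$ satisfies $|g_j|\le W_j$ and
\begin{equation}\label{lip}
|g_j(\vartheta,\delta)-g_j(\vartheta',\delta')|\le W_j\sum_{i:A_{ij}>0}\big(\|\delta_i-\delta_i'\|+\|\vartheta-\vartheta'\|\,\|\delta_i\|\big).
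\end{equation}
Put $\psi_i=(\delta_i,\vartheta\otimes\delta_i)$. There are centered, uncorrelated random vectors $\xi_i$ with $E\|\xi_i\|^4\le C\kappa_i^2$ such that, for every continuous deterministic function $\Omega$,
\begin{equation}\label{compare}
E\sup_{\mathcal T}\Big\{\sum_j(g_j-Eg_j)-\Omega(\delta)\Big\}\le E\sup_{\mathcal T}\Big\{\sum_i\langle\xi_i,\psi_i\rangle-\Omega(\delta)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{ulln}
\sup_{\mathcal T}\Big|\sum_j(g_j-Eg_j)\Big|=O_p\Big(\sum_i\sqrt{\kappa_i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By symmetrization and Jensen's inequality, the left side of \eqref{compare} is at most $E\sup\{C\sum_jG_jg_j-\Omega\}$, where the $G_j$ are independent standard normal variables. The identity
\[
(\vartheta-\vartheta')\otimes\delta_i=\vartheta\otimes\delta_i-\vartheta'\otimes\delta_i'-\vartheta'\otimes(\delta_i-\delta_i')
\]
bounds each summand in \eqref{lip} by $C\|\psi_i-\psi_i'\|$. By the Cauchy--Schwarz inequality,
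\[
\sum_j\{g_j(\vartheta,\delta)-g_j(\vartheta',\delta')\}^2\le C\sum_iV_i\|\psi_i-\psi_i'\|^2,\qquad V_i=\sum_jW_j^2d_j1(A_{ij}>0).
\]
Let $\xi_i$ be $C\sqrt{V_i}$ times an independent standard normal vector. The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \citep{Vit00}. Applied given $A$, it yields \eqref{compare}.

For Poisson entries, $E[A_{ij}F(d_j)]=E[rB_{z_i^*w_j^*}F(d_j+1)]$ for any $F\ge0$. So the first two moments of each summand of $V_i$ are at most $C\kappa_i/n$. In setting (II) this uses $E[C^{d_j}1(d_j\ge1)]=O(c)$ and $nrc=\kappa$. Hence $EV_i^2\le C\kappa_i^2$.

For \eqref{ulln}, apply \eqref{compare} to $\pm g$ with $\Omega=0$, and note that at any single point of $\mathcal T$ the sum has variance at most $nEW_j^2\le C\sum_i\kappa_i$.
\end{proof}

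All our functions $g_j$ depend on $\delta$ only through the rows adjacent to column $j$. For such a function, \eqref{lip} holds if it vanishes at $\delta=0$ and its first and second derivatives are $O(W_j)$ on a product of convex sets containing $\mathcal T$ and $\delta=0$. Condition \eqref{lip} is preserved by sums and by composition with Lipschitz maps.

We also apply \eqref{ulln} to functions that are constant on empty columns and $W_j$-Lipschitz in the adjacent rows and in a common parameter. For these, append the common parameter to every $\delta_i$ and take $\vartheta=0$.

\subsection{Proof of Proposition \ref{prop:bench}}

(a) Assign each column one of $m+2$ types: empty, a single edge to row $i$, or degree at least two. The log-likelihood ratio of $(z,\Phi)$ to the truth is the sum of a term for the types and a term for the columns of degree at least two given their type. The first term is at most the saturated multinomial log-likelihood ratio. This is at most Pearson's statistic, whose mean is $m+1$.

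Under $(z,\Phi)$, the law of a column given $d_j\ge2$ is
\[
\frac{r^{d_j}}{c^2\prod_iA_{ij}!}\sum_l\tilde\rho_l\prod_i\mu_{z_il}^{A_{ij}},
\qquad
\tilde\rho_l=\frac{c^2\rho_l\exp(-r\sum_i\mu_{z_il})}{P(d_j\ge2\mid z;\Phi)}\in[\gamma,C].
\]
Let $I(z,\Phi)$ be the relative entropy of the true conditional law with respect to this one. By \eqref{ulln} in setting (II), the second term is at most $-\gamma m\kappa I(z,\Phi)+o_p(m\kappa)$, uniformly in $(z,\Phi)$. The maximum of $J$ is at least the true log-likelihood given $z^*$, minus $Cm$. So \eqref{basic} gives $E_{z\sim\hat q}I(z,\hat\Phi)=o_p(1)$.

Let $T=\mu\,\diag(\tilde\rho)\mu^T$, let $T^*$ be its true value, and put
\[
e_i=\frac1m\sum_{i'}|T_{z_iz_{i'}}-T^*_{z_i^*z_{i'}^*}|,\qquad\bar e=\frac1m\sum_ie_i .
\]
Pinsker's inequality, restricted to columns of degree two, gives $\bar e\le C\sqrt{I(z,\Phi)}$. For $k\ne k'$ we have $T^*_{kk}-2T^*_{kk'}+T^*_{k'k'}\ge\gamma$, so the rows of $T^*$ are separated. Hence $e_i+e_{i'}\ge\gamma$ whenever $z_i=z_{i'}$ and $z_i^*\ne z_{i'}^*$.

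Among the rows with $e_i<\gamma/2$, different true clusters thus use disjoint sets of labels. If every true cluster contains such a row, then $z$ and $z^*$ agree on these rows up to a permutation. Otherwise $\bar e$ is bounded away from zero. In both cases the error of $z$ is at most $C\bar e$. Averaging over $z\sim\hat q$ proves (a).

(b) Relative to i.i.d.\ Poisson$(r)$ entries, the likelihood ratio of one column has second moment $\cosh(\epsilon^2mr)$, for every $z^*$. The mutual information between $z^*$ and $A$ is therefore at most $n\log\cosh(\epsilon^2mr)\le\epsilon^2m\min(nr,\kappa)$. By Fano's inequality, row consistency requires it to be at least $(1-o(1))m\log2$. \qed

\subsection{Proof of Theorem \ref{thm:open}}

Write the column proportions as $(\rho,1-\rho)$. Let $X_k$ be the number of edges from a column to row cluster $k$. Given column label $l$, the $X_k$ are independent Poisson variables with means $rm_kB_{kl}\to\Gamma_{kl}:=\pi_k^*B_{kl}$. We take $(\Gamma,\rho^*)$ in a neighborhood $\mathcal U$ of the \emph{reference model}
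\[
\Gamma_{k\cdot}=\Big(0,\frac{d_0}{K-1}\Big)\quad(k<K),\qquad\Gamma_{K\cdot}=(b,d_0),\qquad\rho^*=\Big(\frac12,\frac12\Big),
\]
where $b>d_0$ is large. Let $E^0$ denote expectation under the reference model, and put $\omega_k=E^0X_k/\sum_{k'}E^0X_{k'}$. For $y\in[0,1]^K$, $t\in(0,1)$ and $\rho\in[0,1]$, define
\[
f(y,t,\rho)=\rho\prod_k\Big(\frac{y_k}{t}\Big)^{X_k}+(1-\rho)\prod_k\Big(\frac{1-y_k}{1-t}\Big)^{X_k},\qquad F=E^0\log f.
\]
These are invariant under the \emph{swap} $(y,t,\rho)\mapsto(\one-y,1-t,1-\rho)$. Let $F^0$ be the supremum of $F$ subject to $t=\sum_k\omega_ky_k$.

\begin{lemma}\label{lem:boundary}
For large $b$ we have $F^0>0$. Up to the swap, the constrained maximizers form a nonempty compact set $\mathcal M$ of points $((0,\dots,0,x),t,\rho)$ with $x,t,\rho\in(0,1)$. On $\mathcal M$, with $t$ held fixed, $\partial F/\partial y_k<0$ for $k<K$ and $\partial F/\partial y_K=0$.
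\end{lemma}

\begin{proof}
Put $X=\sum_{k<K}X_k$, $Y=X_K$ and $\omega=1-\omega_K$. On $[0,1]^3$ define
\[
G(p_1,p_2,\rho)=E^0\log\{\rho p_1^X(1-p_1)^Y+(1-\rho)p_2^X(1-p_2)^Y\}.
\]
By Jensen's inequality given $(X,Y)$, replacing $y_1,\dots,y_{K-1}$ by their average $y_0$ does not decrease $F$. After this replacement, and under the constraint on $t$,
\begin{equation}\label{FG}
F=G(p_1,p_2,\rho)-G(\omega,\omega,\rho),\qquad p_1=\frac{\omega y_0}{t},\quad p_2=\frac{\omega(1-y_0)}{1-t}.
\end{equation}
The subtracted term is a constant.

The function $G$ is upper semicontinuous. Take any maximizer, labeled so that $p_1\le p_2$. Its value is at least $G(0,\frac12,\frac12)\ge-G_0$, where $G_0=(1+d_0)\log2$. The integrand is nonpositive, so its integral over any event is also at least $-G_0$. We use this for the event that the column has label 1, and for the event $X=Y=1$:
\begin{gather*}
-\tfrac12bp_1\ge-G_0,\qquad\tfrac12\log(\rho+e^{-bp_2})\ge-G_0,\\
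\tfrac12d_0^2e^{-2d_0}\log\{p_1+(1-\rho)p_2(1-p_2)\}\ge-G_0 .
\end{gather*}
The second bound uses Jensen's inequality. For large $b$, the first and third bounds keep $(1-\rho)p_2(1-p_2)$ away from zero, and the second then does the same for $\rho$. Thus $p_2,\rho\in[\gamma,1-\gamma]$, with $\gamma$ depending only on $d_0$.

Let $\varpi$ be the posterior weight of the first mixture component. For a column with label 1 we have $X=0$ and $\varpi\ge\rho$, so the derivative of the integrand in $p_1$ is at most $-\rho Y$. For label 2 the derivative is at most $X\gamma^{-1-X-Y}$, whose expectation does not depend on $b$. Hence $\partial G/\partial p_1\le-\gamma b/2+C<0$ for large $b$. This forces $p_1=0$, and so $\varpi X=0$.

The equation $\partial G/\partial p_2=0$ now reads $p_2=E^0X/E^0[X+(1-\varpi)Y]$. So the maximizer corresponds in \eqref{FG} to
\[
y_0=0,\qquad y_K=x=\frac{E^0[\varpi Y]}{E^0Y},\qquad t=\frac{E^0[\varpi Y]}{E^0[X+Y]}.
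\]
These points form the compact set $\mathcal M$. They are the only maximizers of $F$ up to the swap, because $y_0=0$ forces $y_1=\dots=y_{K-1}=0$. Also $F^0>0$, because $(\omega,\omega,\rho)$ does not maximize $G$.

The formulas for $x$ and $t$ say exactly that $\partial F/\partial y_K=\partial F/\partial t=0$. Differentiating \eqref{FG} in $y_0$ therefore gives $\sum_{k<K}\partial F/\partial y_k=(\omega/t)\,\partial G/\partial p_1<0$. The summands are equal by symmetry.
\end{proof}

Fix such a $b$. Below, $\mathcal U$ and all constants depend only on $K$, $d_0$ and $b$. In particular they do not depend on $\pi^*$.

\medskip\noindent\emph{Step 1: reduction to one number per row.}
For $y\in[0,1]^m$, let $\bar y\in[0,1]^K$ be its vector of averages over the true clusters, and put
\[
f_j(y,t,\rho)=\rho\prod_i\Big(\frac{y_i}t\Big)^{A_{ij}}+(1-\rho)\prod_i\Big(\frac{1-y_i}{1-t}\Big)^{A_{ij}}.
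\]
Then
\begin{equation}\label{condmean}
E[f_j(y,t,\rho)\mid X_1,\dots,X_K]=f(\bar y,t,\rho).
\end{equation}
Let $(u,\rho)$ attain $\ell^*$, and let $\varpi_j$ be the posterior weight of the first component for column $j$. Set $y_i=\sum_jA_{ij}\varpi_j/D_i$, with $y_i=0$ if $D_i=0$, and $t=\sum_iD_iy_i/N$. Then
\[
\ell^*=\sum_iD_i\{y_i\log u_{i1}+(1-y_i)\log u_{i2}\}-\sum_j\KL(\varpi_j\|\rho).
\]
Since $s_l(u)=1$, replacing $u_{i\cdot}$ by $(y_i/t,(1-y_i)/(1-t))$ does not decrease the right side. It follows that
\begin{equation}\label{relax}
\ell^*\le N\,\Ent(t)\qquad\text{and}\qquad\ell^*\le\sum_j\log f_j(y,t,\rho),
\end{equation}
where the second bound uses Jensen's inequality and holds whenever $0<t<1$.

\medskip\noindent\emph{Step 2: localization.}
We claim that for any $\zeta>0$, if $\mathcal U$ is small enough, then with high probability $(\bar y,t,\rho)$ is within $\zeta$ of $\mathcal M$, after a swap if necessary.

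Let $0<\varepsilon<F^0$. Put $S=\{i:z_i^*<K\}$, $N_S=\sum_{i\in S}D_i$ and $N_K=N-N_S$. Fix a maximizer of $G$, and evaluate $\ell$ at $u_{il}=p_lN/N_S$ on $S$ and $u_{il}=(1-p_l)N/N_K$ off $S$. By the law of large numbers, $\ell^*/n\ge F^0-\varepsilon/2$ with high probability when $\mathcal U$ is small. As $N\le Cn$, \eqref{relax} gives $t\in[\gamma,1-\gamma]$, with $\gamma$ independent of $\varepsilon$.

On this range, apply \eqref{ulln} in setting (I) to $\log(f_j+\varepsilon)$. The error is $O_p(\sqrt{mn})=o_p(n)$. The row degrees diverge, so also $\sum_i|D_i/N-ED_i/EN|=o_p(1)$. Using \eqref{condmean} and Jensen's inequality, we find that for small $\mathcal U$, with high probability,
\begin{equation}\label{approx}
E\log\{f(\bar y,t,\rho)+\varepsilon\}\ge F^0-\varepsilon,\qquad\Big|t-\sum_k\omega_k\bar y_k\Big|\le\varepsilon .
\end{equation}
Here the expectation is over an independent column.

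Now let $\varepsilon\to0$ and let the model tend to the reference model. Any limit of points satisfying \eqref{approx} obeys the constraint on $t$ and has $E^0\log(f+\varepsilon')\ge F^0$ for all $\varepsilon'>0$. By monotone convergence it maximizes $F$. The claim follows by compactness.

\medskip\noindent\emph{Step 3: the gain from separating the rows.}
For $x\in(0,1)$, let $y^x$ equal $0$ on $S$ and $x$ off $S$. For arbitrary $y\in[0,1]^m$, put
\[
\delta=y-y^x,\qquad R_j=\frac{f_j(y,t,\rho)}{f_j(y^x,t,\rho)},\qquad g_j=\phi(R_j)-\nu\sum_iA_{ij}\delta_i .
\]
Here $\phi(R)=2\log\{(1+R)/2\}$ and $\nu=\nu_0\,\textnormal{sign}(\bar y_K-x)$, with $\nu_0$ chosen below. The function $\phi$ is Lipschitz on $[0,\infty)$, and $\log R\le\phi(R)\le R-1$. Let $\vartheta=(x,t,\rho,\nu)$. Let $\mathcal T$ consist of those $(\vartheta,\delta)$ for which $(\bar y,t,\rho)$ and $((0,\dots,0,x),t,\rho)$ are within $\zeta_0$ of a common point of $\mathcal M$. For small $\zeta_0$, the numbers $x,t,\rho$ stay away from $0$ and $1$, so Lemma~\ref{lem:noise} applies in setting (I).

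By \eqref{condmean}, $ER_j$ depends on $y$ only through $\bar y$. Its gradient in $\bar y$ is jointly continuous in $(\bar y,x,t,\rho)$ and the model, because Poisson variables have all exponential moments. At the reference model and a point of $\mathcal M$, this gradient is that of $F$.

By Lemma~\ref{lem:boundary}, there is $\gamma_0>0$ with $\partial F/\partial y_k\le-4\gamma_0$ on $\mathcal M$ for $k<K$. Choose $\nu_0>0$ so that $\nu_0EX_k\le\gamma_0$ for $k<K$. Then choose $\zeta_0$ and $\mathcal U$ so small that, throughout $\mathcal T$,
\[
\frac{\partial ER_j}{\partial\bar y_k}\le-3\gamma_0\quad(k<K),\qquad\Big|\frac{\partial ER_j}{\partial\bar y_K}\Big|\le\nu_0EX_K .
\]
The mean value theorem gives
\begin{equation}\label{linear}
E\Big[R_j-1-\nu\sum_iA_{ij}\delta_i\Big]\le-2\gamma_0\sum_{k<K}\bar y_k .
\end{equation}

With probability at least $\gamma$, a column has exactly two edges, one to a row $i$ in cluster 1 and one to a row $i'$ in cluster $K$. On this event $R_j$ is bounded and $R_j-1=-\delta_{i'}/(1-x)+O(y_i)$. Hence, for every sufficiently small $\gamma_1>0$,
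\[
R_j-1-\phi(R_j)\ge\gamma_1(R_j-1)^2\ge\gamma_1(\delta_{i'}^2/2-Cy_i).
\]
Take $\gamma_1$ small enough for \eqref{linear} to absorb the last term. Then
\[
nEg_j\le-\gamma\sum_{i\in S}\kappa_i|\delta_i|-\gamma\sum_{i\notin S}\kappa_i\delta_i^2 .
\]
Let $Z=\sup_{\mathcal T}\sum_jg_j$, which is nonnegative because $\delta=0$ is allowed. Since $\|\psi_i\|\le C|\delta_i|$ and $|\delta_i|\le1$, inequality \eqref{compare} yields
\begin{equation}\label{gain1}
EZ\le\sum_{i\in S}E\big(C\|\xi_i\|-\gamma\kappa_i\big)_++C\sum_{i\notin S}\frac{E\|\xi_i\|^2}{\kappa_i}\le o(m)+Cm_K .
\end{equation}
The last step bounds each term of the first sum by $CE\|\xi_i\|^4/\kappa_i^3\le Cm/n$.

\medskip\noindent\emph{Step 4: the entropy cost.}
Return to the triple $(y,t,\rho)$ of Step 1, and take $x=tN/N_K$. On $\mathcal M$ we have $x=t/\omega_K$. So Step 2, with $\zeta$ and $\mathcal U$ small, shows that $(\vartheta,\delta)\in\mathcal T$ with high probability. Our choice of $x$ makes $\sum_{ij}A_{ij}\delta_i=0$. Therefore \eqref{relax} gives
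\[
\ell^*\le\sum_j\log f_j(y^x,t,\rho)+Z .
\]
Let $z^0$ give one label to $S$ and another to its complement. Since $\sum_iD_iy_i^x=tN$, the sum above equals $\ell(\mu_{z^0},\rho)$ for the matrix $\mu_{z^0}$ with rows $(y_i^x/t,(1-y_i^x)/(1-t))$. Take $\pi$ to be the label frequencies of $z^0$. Proposition~\ref{prop:profile}(a) shows that
\[
\sup_{z,\Phi}\log P(z,A;\Phi)\ge\Xi(A)+\ell^*-Z-m\,\Ent(m_K/m).
\]
On the other hand, \eqref{basic} and Proposition~\ref{prop:profile}(b) give $J(\hat q,\hat\Phi)\le\Xi(A)+\ell^*-m\mathcal K(\hat q,\hat\pi)$. By \eqref{near}, with high probability,
\[
\mathcal K(\hat q,\hat\pi)\le\Ent(m_K/m)+Z/m+o(1).
\]
Pinsker's inequality and \eqref{gain1} now give
\[
\limsup E\Big[\frac1m\sum_i\|\hat q_i-\hat\pi\|_1\Big]\le\sqrt{2\,\Ent(\pi_K^*)+C\pi_K^*}.
\]
Choose $\alpha>0$ so that the right side is at most $\eta$ for $\pi_K^*<\alpha$. Consider the admissible parameters with $(\Gamma,\rho^*)\in\mathcal U$, $\pi_K^*<\alpha$ and $\max_k\pi_k^*<1/(K-1)$. They form a nonempty open set, and both column sums of $\Gamma$ exceed $d_0$ if $\mathcal U$ is small. The second assertion of the theorem follows from
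\[
1-\Mrow(\hat q)\le\max_k\frac{m_k}{m}+\frac1m\sum_i\|\hat q_i-\hat\pi\|_1 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:box}}

Put $x_a=1+ha$. Let $\omega$ be the probability vector with $\omega_a\propto x_a+2$, which is the limiting share of edges in group $a$. For a $3\times3$ matrix $Q$, define
\[
\Lambda(Q)=\sum_{a,a'}P_{aa'}\log Q_{aa'},\qquad P_{aa'}=\frac{x_ax_{a'}+2}{54}.
\]
We will see that columns of degree two contribute $\Lambda$ to the criterion, while columns of degree one enforce the constraint $Q\omega=\one$. The matrix $P$ has rank two, but the constrained maximizer has rank three.

\begin{lemma}\label{lem:rank}
For small $h>0$, $\Lambda$ has a unique maximizer $Q^0$ among symmetric nonnegative matrices with $Q\omega=\one$. It is positive definite. Moreover, $Q^0=\frac13U^0U^{0T}$ for a $3\times3$ matrix $U^0$ with entries in $(\mu_{\min},\mu_{\max})$, $U^{0T}\omega=\one$ and $\frac13U^0\one=\one$.
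\end{lemma}

\begin{proof}
By compactness and strict concavity the maximizer exists, is unique and has positive entries. The Lagrange conditions are $P_{aa'}/Q^0_{aa'}=\omega_a\omega_{a'}(\alpha_a+\alpha_{a'})$, and the diagonal entries show that $\alpha_a>0$. Thus, for $y\in\mathbb R^3$,
\[
54\sum_{a,a'}\omega_ay_a\,Q^0_{aa'}\,\omega_{a'}y_{a'}=\int_0^\infty\Big\{\Big(\sum_ax_ay_ae^{-\alpha_at}\Big)^2+2\Big(\sum_ay_ae^{-\alpha_at}\Big)^2\Big\}\,dt .
\]
If this vanishes, then $y_a$ and $x_ay_a$ both sum to zero on each level set of $\alpha$. The $x_a$ are distinct, so $y=0$ unless $\alpha$ is constant. If $\alpha$ were constant, $Q^0\omega=\one$ would make $\sum_{a'}P_{aa'}\propto(1+2h)x_a+2$ proportional to $x_a+2$, which is false. Hence $Q^0$ is positive definite.

We have $\Lambda(Q^0)\ge\Lambda(\one\one^T)=0$ and $\omega^TQ^0\omega=1$. So the entries of any limit of $Q^0$ as $h\to0$ have arithmetic mean one and geometric mean at least one. Hence $Q^0\to\one\one^T$.

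The Cauchy--Schwarz inequality gives $y^TQ^0y\ge(y^TQ^0\omega)^2=(y^T\one)^2$. So $Q^0-\one\one^T$ is positive semidefinite and annihilates $\omega$. Write it as $VV^T$, where $V$ is $3\times2$, $V^T\omega=0$, and $V\to0$ as $h\to0$. Choose the vertices $\chi_1,\chi_2,\chi_3\in\mathbb R^2$ of an equilateral triangle with $\sum_l\chi_l=0$ and $\frac13\sum_l\chi_l\chi_l^T=I$. The matrix with columns $\one+V\chi_l$ has the required properties.
\end{proof}

Fix $h$ so small that the lemma holds and that $\mu^*$ has entries in $(\mu_{\min},\mu_{\max})$ for all small $\epsilon$. This is possible because these entries tend to one as $h,\epsilon\to0$. Below, $C$, $\gamma$ and the constants in $O(\cdot)$ do not depend on $K$, on $\epsilon\le1/2$ or on $c_0\le1$.

The matrix $u$ ranges over $[\mu_{\min},\mu_{\max}]^{m\times3}$, and $\rho$ over its domain. Let $\ell_0$ be the maximum of $\ell(u,\rho)$ over those $u$ that are constant on each group. Taking all entries equal to one shows that $\ell_0\ge0$. For general $u$, let $U$ be the $3\times3$ matrix whose $a$th row is the $D_i$-weighted average of $u_{i\cdot}$ over group $a$.

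We have $ED_i=nr(x_{a_i}+2)/3$ and $nr\ge\kappa\to\infty$. Given $w^*$, the $D_i$ are independent Poisson variables whose means are $ED_i+O_p(r\sqrt n)$, uniformly in $i$. By Chebyshev's inequality, with high probability,
\begin{equation}\label{degrees}
\sum_i(D_i-ED_i)^2\le Cmnr .
\end{equation}
So weighted and unweighted group averages of bounded quantities differ by $o_p(1)$, uniformly.

\medskip\noindent\emph{Step 1: a good fit has full rank.}
We claim that if $\epsilon$ and $c_0$ are small, then with high probability
\begin{equation}\label{fullrank}
\ell(u,\rho)\ge\ell_0\quad\Longrightarrow\quad UU^T\succeq\tfrac12Q^0 .
\end{equation}
Write $s=(s_l(u))_l$, $b_i=\sum_l\rho_lu_{il}e^{1-s_l}$ and $u'_{il}=u_{il}e^{1-s_l}/b_i$. Then
\begin{equation}\label{split}
\ell(u,\rho)=\sum_iD_i\log b_i+\sum_{j:d_j\ge2}\log\sum_l\rho_l\prod_i(u'_{il})^{A_{ij}}.
\end{equation}
Columns of degree at least three contribute at most $m\kappa\{Cc+o_p(1)\}$ in absolute value to the second sum, because $nc^2=m\kappa$. The probability that a column has degree two and, in random order, endpoints $(i,i')$ is
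\begin{equation}\label{pair}
\frac{r^2}{6}\sum_l\exp\Big(-r\sum_{i''}B_{z_{i''}^*l}\Big)B_{z_i^*l}B_{z_{i'}^*l}=9r^2\{P_{a_ia_{i'}}+O(c+\epsilon)\}.
\end{equation}
Let $U'$ be the matrix of unweighted group averages of $u'$. By \eqref{ulln} in setting (II) and Jensen's inequality, the second sum in \eqref{split} is at most
\begin{equation}\label{second}
m\kappa\{\Lambda(U'\diag(\rho)U'^T)+O(c+\epsilon)+o_p(1)\},
\end{equation}
uniformly in $(u,\rho)$. It equals such an expression if $u$ is constant on groups.

To bound $\ell_0$ below, take $\rho$ uniform and give row $i$ the vector $U^0_{a_i\cdot}$. The corresponding $s_l$ tend to one and have average one. Subtracting $s_l-1$ from column $l$ produces a matrix that is feasible with high probability and has all $s_l$ and all $b_i$ equal to one. Hence
\begin{equation}\label{lower}
\ell_0\ge m\kappa\{\Lambda(Q^0)-C(c+\epsilon)-o_p(1)\}.
\end{equation}

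Now suppose that $\ell(u,\rho)\ge\ell_0$. We have $\sum_iD_ib_i=N\sum_l\rho_ls_le^{1-s_l}$. On bounded ranges, $\log b\le b-1-\gamma(b-1)^2$ and $se^{1-s}\le1-\gamma(s-1)^2$. Therefore
\[
\sum_iD_i\log b_i\le-\gamma N\|s-\one\|^2-\gamma\sum_iD_i(b_i-1)^2 .
\]
The second sum in \eqref{split} is at most $Cm\kappa\le CcN$, and $\ell(u,\rho)\ge0$. So $\|s-\one\|^2$ and $N^{-1}\sum_iD_i(b_i-1)^2$ are $O(c)$, which gives $U'=U+O(\sqrt c)+o_p(1)$. Also $U'\rho=\one$ and $U^T\omega=s+o_p(1)$. By \eqref{second} and \eqref{lower}, the matrix $Q=U\diag(\rho)U^T$ satisfies
\[
\|Q\omega-\one\|\le C\sqrt c+o_p(1),\qquad\Lambda(Q)\ge\Lambda(Q^0)-C(\sqrt c+\epsilon)-o_p(1).
\]
By compactness and the uniqueness of $Q^0$, the matrix $Q$ is as close to $Q^0$ as we wish when $\epsilon$ and $c_0$ are small. Since $UU^T\succeq Q$, this proves \eqref{fullrank}.

\medskip\noindent\emph{Step 2: the gain from splitting the groups.}
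Write $u_{il}=U_{a_il}(1+\delta_{il})$, so that $\sum_{i:a_i=a}D_i\delta_i=0$ for each $a$. Put
\[
\Delta^2=\frac1m\sum_i\|\delta_i\|^2,\qquad\sigma=\sqrt{c_0/\kappa},
\]
and let $\bar\delta_a$ and $\tilde\delta_a$ be the unweighted averages of $\delta_i$ and $v_i\delta_i$ over group $a$. Eventually $|\bar v_a|\le\sigma$. By \eqref{degrees} and the Cauchy--Schwarz inequality, $\|\bar\delta_a\|\le C\Delta/\sqrt{nr}$, and hence
\begin{equation}\label{center}
\|\bar\delta_a\|\le C\sigma\Delta .
\end{equation}

Let $X=(X_1,X_2,X_3)$ count the edges from column $j$ to the groups, and let $e_a$ be the $a$th unit vector. Let $p(X)$ be the probability vector with $p_l(X)\propto\rho_l\prod_a(U_{al}e^{1-s_l})^{X_a}$. Define
\[
R_j=\sum_lp_l(X)\prod_i(1+\delta_{il})^{A_{ij}},\qquad T_j=\sum_iA_{ij}\langle p(e_{a_i}),\delta_i\rangle,
\]
and $g_j=1(d_j\ge2)(\log R_j-T_j)$. Replacing each $u_{i\cdot}$ by $U_{a_i\cdot}$ leaves $s$ unchanged, so $\ell(u,\rho)\le\ell_0+\sum_j\log R_j$. We have $\sum_jT_j=0$, and $\log R_j\le T_j$ when $d_j\le1$. Thus
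\begin{equation}\label{gain}
\ell(u,\rho)\le\ell_0+\sum_jg_j .
\end{equation}

Now regard $\vartheta=(U,s,\rho)$ and $\delta$ as free. Let $\mathcal T$ be the deterministic set on which $U_{al}$, $s_l$ and $U_{a_il}(1+\delta_{il})$ lie in $[\mu_{\min},\mu_{\max}]$, $\rho$ lies in its domain, $UU^T\succeq\frac12Q^0$, and \eqref{center} holds. Lemma~\ref{lem:noise} applies to $g_j$ in setting (II). We bound $Eg_j$ on $\mathcal T$.

Code the three true column labels as $\tau=0,1,-1$. Given $(X,\tau)$, the mean of $\delta_i$ at an endpoint $i$ in group $a$ is
\[
\frac{\bar\delta_a+\epsilon\tau\tilde\delta_a}{1+\epsilon\tau\bar v_a}=\epsilon\tau\tilde\delta_a+O(\sigma\Delta),\qquad\text{where }\|\tilde\delta_a\|\le C\Delta .
\]
The endpoints are independent, so expanding the product in $R_j$ gives
\[
E[R_j-1-T_j\mid X,\tau]=\epsilon\tau\sum_aX_a\langle p(X)-p(e_a),\tilde\delta_a\rangle+O\big(C^{d_j}(\sigma\Delta+\epsilon^2\Delta^2)\big).
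\]
The first term is odd in $\tau$. The Poisson means of $X_a$ under $\tau=1$ and $\tau=-1$ have ratio $1+O(\sigma)$, so the two probabilities of $X$ differ by at most $\sigma(Cc)^{d_j}/\prod_aX_a!$ when $d_j\ge2$. Summing over these $X$, we obtain
\begin{equation}\label{mean}
E[(R_j-1-T_j)1(d_j\ge2)]\le Cc^2(\sigma\Delta+\epsilon^2\Delta^2).
\end{equation}

Next consider a column of degree two with endpoints $(i,i')$. Each ordered pair has probability at least $\gamma r^2$, by the left side of \eqref{pair}. Averaging $R_j-1$ uniformly over $i'$ in group $a'$ gives $\langle p(e_{a_i}+e_{a'}),\delta_i\rangle+O(\sigma\Delta)$. For fixed $a$, the matrix $[p_l(e_a+e_{a'})]_{a',l}$ is $U$ multiplied on both sides by diagonal matrices with entries in $[\gamma,C]$. Its smallest singular value is therefore bounded away from zero. By Jensen's inequality,
\begin{equation}\label{curv}
E[(R_j-1)^21(d_j=2)]\ge c^2(\gamma-C\sigma^2)\Delta^2 .
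\end{equation}
We always have $\log R_j\le R_j-1$, and $\log R_j\le R_j-1-\gamma(R_j-1)^2$ when $d_j=2$. Combine these with \eqref{mean} and \eqref{curv}. For small $\epsilon$ and large $\kappa$,
\[
nEg_j\le m\kappa(C\sigma\Delta-\gamma\Delta^2)\le Cc_0m-\frac\gamma2\,\kappa\sum_i\|\delta_i\|^2 .
\]
Let $Z=\sup_{\mathcal T}\sum_jg_j\ge0$. By \eqref{compare},
\begin{equation}\label{gain2}
EZ\le Cc_0m+\frac C\kappa\sum_iE\|\xi_i\|^2\le Cm .
\end{equation}

We need a smaller bound near the true labels. Let $0<\eta\le1/(4K)$. Let $Z_\eta\ge0$ be the supremum over the part of $\mathcal T$ where $\delta_i$ is constant on each true cluster $S_k$ outside some set $I$ of at most $\eta m$ rows. For such $\delta$, maximizing over each free vector separately gives
\begin{align*}
\sum_i\Big\{\langle\xi_i,\psi_i\rangle-\frac\gamma2\kappa\|\delta_i\|^2\Big\}
&\le\frac C\kappa\Big\{\sum_{i\in I}\|\xi_i\|^2+\sum_k\frac1{|S_k\setminus I|}\Big\|\sum_{i\in S_k\setminus I}\xi_i\Big\|^2\Big\}\\
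&\le\frac C\kappa\Big\{\Big(\eta m\sum_i\|\xi_i\|^4\Big)^{1/2}+\sum_k\frac1{m_k}\Big\|\sum_{i\in S_k}\xi_i\Big\|^2\Big\}.
\end{align*}
The second line uses $|I|\le m_k/2$ and the Cauchy--Schwarz inequality. The $\xi_i$ are uncorrelated, so
\begin{equation}\label{gain3}
EZ_\eta\le C(c_0+\sqrt\eta)m+CK .
\end{equation}

\medskip\noindent\emph{Step 3: the entropy cost.}
Take a maximizer that defines $\ell_0$, and give its $a$th row to all $K_0$ labels $(a,v)$. Let $\pi$ be uniform, and let $q_i$ be uniform on the labels of group $a_i$. The posterior distribution of $w$ is the same for all $z$ in the support of $q$. Hence equality in \eqref{basic} is attained by a product distribution, and
\[
J(\hat q,\hat\Phi)\ge\Xi(A)+\ell_0-m\log3 .
\]
By \eqref{basic} and Proposition~\ref{prop:profile}(a),
\begin{equation}\label{budget}
\mathcal K(\hat q,\hat\pi)\le\log3+\frac1mE_{z\sim\hat q}\{\ell(\hat\mu_z,\hat\rho)-\ell_0\}.
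\end{equation}
By \eqref{fullrank}, \eqref{center} and \eqref{gain}, with high probability the term in braces is at most $Z$ for every $z$. It is at most $Z_\eta$ if $z$ differs from a relabeling of $z^*$ in at most $\eta m$ rows.

Write $M=\Mrow(\hat q)$, and fix a permutation attaining it. A uniformly chosen row $i$ receives its correct label with probability $1-M$ under $\hat q_i$, and with probability at most $\max_km_k/m$ under $\hat\pi$. The data processing inequality gives
\begin{equation}\label{fano}
\mathcal K(\hat q,\hat\pi)\ge(1-M)(\log K-o(1))-\Ent(M).
\end{equation}
Together, \eqref{gain2}, \eqref{budget} and \eqref{fano} show that $\liminf EM\ge1-C/\log K$.

Finally, suppose that $EM\to0$ along a subsequence. By Markov's inequality, $z\sim\hat q$ has more than $\eta m$ errors with probability at most $M/\eta$. So \eqref{budget} and \eqref{fano} give
\[
\log K\le\log3+\frac{Z_\eta}m+\frac{MZ}{\eta m}+o_p(1)=\log3+\frac{Z_\eta}m+o_p(1).
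\]
Since $K\ge6$, \eqref{gain3} then implies $\log2\le C(c_0+\sqrt\eta)$. This is false when $c_0$ and $\eta$ are small. \qed

\subsection{Proof of Corollary \ref{cor:iff}}

That (ii) implies (i) is the consistency theorem of \citet{ZHZ}. If (ii) fails, pass to a subsequence on which $\min(mr,nr)$ is bounded and $\min(nr,\kappa)$ either is bounded or tends to infinity.

In the first case, take the model of Proposition~\ref{prop:bench}(b), which has $\mu_{kl}^*=1\pm\epsilon$. If (i) held for all its label sequences, it would hold for i.i.d.\ labels by dominated convergence. This contradicts the proposition.

In the second case, $\kappa\to\infty$ and $mr\le C_1$ for some $C_1$. Take the model \eqref{example} with $K_0=3$, and choose labels with $\bar v_a=0$ for all $a$. Multiply $B$ by $c_0/C_1$. This leaves $\mu^*$ unchanged and amounts to replacing $r$ by $c_0r/C_1$. Theorem~\ref{thm:box} then contradicts (i). \qed

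\end{document}
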